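# Nonparametric Dynamic Panel Models without Additive Effects: Average State Dependence from Three Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the panel autoregression $y_{i,t}=m_i(y_{i,t-1})+u_{i,t}$, in which every unit has its own unknown regression function. The functions are continuously differentiable and obey a common slope bound and a common stability bound. Their distribution is otherwise unrestricted, as is their relation to the unobserved presample value. The errors are independent of both and of one another. Their densities are unknown, positive, bounded and continuous, and may vary over time but not across units. We prove that three consecutive observations identify the average partial effect of the lagged outcome, at every level of that outcome and for the whole population. Two observations do not, and no number of observations does if independence is weakened to a zero conditional mean. For normal errors with known variance and functions of Hölder smoothness $s>1$, the minimax rate for a weighted average effect from three observations is $N^{-2s/(4s+3)}$ up to a subpolynomial factor, and an explicit estimator attains it. If the errors are i.i.d. with a continuously differentiable density whose derivative is nonzero almost everywhere, $k+2$ observations identify $k$ moments of the partial effect. Four observations then decide whether the individual effects are additive.

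*Key words and phrases:* Dynamic panel, nonadditive fixed effects, state dependence, average partial effect, identification, deconvolution, minimax rate.

*JEL classifications:* C14, C23

## 1 Introduction

Nonparametric dynamic panel models leave the shape of the dynamics free, but they usually require all units to share that shape. Lee (2005, 2014) estimates $y_{i,t}=m(y_{i,t-1})+\mu_i+u_{i,t}$ when $N$ and $T$ are both large, and reads growth convergence from the slope of the fitted function. The first footnote of Lee (2005) mentions the general model $y_{i,t}=m(y_{i,t-1};\mu_i)+u_{i,t}$ and sets it aside because its components are not separately identified. An application, however, needs the average slope rather than the components. This paper shows that the average slope is identified in the general model from three observations per unit, whatever the dimension of $\mu_i$. The conditions are independent errors, with positive, bounded and continuous densities common to all units, and uniform slope and stability bounds on the regression functions.

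Earlier work takes several routes. Su and Lu (2013) keep additive effects and allow $T$ to be fixed. Pesaran and Smith (1995) and Okui and Yanagi (2019) allow heterogeneous dynamics and let $T$ grow. Mavroeidis, Sasaki and Welch (2015) and Tang and Yu (2026) treat short panels with linear dynamics and random coefficients. Hu and Shum (2012) and Sasaki (2015) identify nonseparable dynamic models under injectivity conditions, which fail for unrestricted random functions (see Section 4.2). When only conditional means are restricted, Chamberlain (2022) shows that average effects can be unidentified under feedback and coefficient heterogeneity. Bonhomme (2025) surveys the subsequent turn to bounds and weighted averages.

The closest arguments come from static panels. Hoderlein and White (2012) and Chernozhukov, Fernández-Val, Hoderlein, Holzmann and Newey (2015) allow heterogeneity of any dimension and identify average derivatives for *stayers*, the units whose regressor does not change. Their time homogeneity assumptions are not suited to lagged outcomes. Evdokimov (2010) uses stayers and deconvolution in a static model with an additive error and a scalar effect. Graham and Powell (2012) analyze the slow rates that arise from near-stayers in linear models.

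The main contribution is to pass from stayers to the population in a dynamic model. In a static panel, the probability of staying is an unknown function of the heterogeneity. In an autoregression the model supplies it: a unit at $x$ stays near $x$ with probability proportional to $f(x-m_i(x))$, where $f$ is the error density. This depends on the unit only through the number $m_i(x)$. The next observation measures that same number with additive noise, so the selection can be undone by deconvolution. A separate argument identifies $f$. To our knowledge, this is the first point identification of a population average effect in a short panel autoregression with function-valued individual effects.

Section 2 states the model. Section 3 gives the identification theorem and, for known normal errors, an estimator and the minimax rate. Section 4 considers longer panels, and Section 5 concludes. Proofs are in the Appendix.

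Throughout, $\phi$ is the standard normal density, $*$ is convolution and $\Delta y_{i,t}=y_{i,t}-y_{i,t-1}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Model

The outcomes are generated by

$$y_{i,t}=m_i(y_{i,t-1})+u_{i,t},\qquad t=1,2,\ldots, \tag{1}$$

where $m_i$ is a random element of $C^1(\mathbb R)$ and the units $i=1,\ldots,N$ are i.i.d. We observe $y_{i,1},\ldots,y_{i,T}$. The presample value $y_{i,0}$ is not observed, and the joint law of $(m_i,y_{i,0})$ is unknown. Additive effects, random coefficients and the model $m_i=m(\cdot\,;\mu_i)$ are special cases. Stationarity is allowed but not required.

**Assumption E1** *(i) The errors $u_{i,1},u_{i,2},\ldots$ are mutually independent and independent of $(m_i,y_{i,0})$. (ii) $u_{i,t}$ has a positive, bounded and continuous density $f_t$. (iii) $\mathbb Eu_{i,2}=0$.*

**Assumption E2** *There are constants $c_0,L<\infty$ and $0\le c_1<1$ such that, almost surely, $|m_i(y)|\le c_1|y|+c_0$ and $|m_i'(y)|\le L$ for all $y$.*

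The densities and the constants are unknown. Since $f_t$ may change with $t$, Assumption E1 allows time effects and heteroskedasticity over time. Part (iii) fixes the level of $m_i$.

The growth bound in E2 is the stability condition of Lee (2005), here with constants common to all units. It makes $m_i(y)$ bounded across units for each $y$. Since $L$ may exceed one, units may have several steady states, differing in number and location. For normal errors, both boundedness and stability can be dropped.

**Assumption E2′** *Every $f_t$ is the $\mathcal N(0,\sigma^2)$ density, with $\sigma$ unknown, and $\mathbb E\sup_y|m_i'(y)|<\infty$.*

The object of interest is

$$\theta(x)=\mathbb E\left[m_i'(y_{i,1})\mid y_{i,1}=x\right]. \tag{2}$$

It is the effect on $y_{i,2}$ of an exogenous marginal change in $y_{i,1}$, averaged over all units found at $x$. This is the local average response of Altonji and Matzkin (2005). Its mean $\mathbb E\,m_i'(y_{i,1})$ is the average partial effect. If $y$ is log income, $\theta(x)<1$ says that countries at income level $x$ converge on average.

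We drop the index $i$ when discussing one unit. Given $(m,y_0)$, the first observation has density $W(x)=f_1(x-m(y_0))>0$. Hence $(y_1,\ldots,y_T)$ has density

$$p_T(x_1,\ldots,x_T)=\mathbb E\Big[W(x_1)\prod_{t=2}^Tf_t\big(x_t-m(x_{t-1})\big)\Big], \tag{3}$$

and $\theta(x)=\mathbb E[W(x)m'(x)]/p_1(x)$. By dominated convergence $p_T$ is continuous. The law of the data therefore determines it at every point, including points with equal coordinates.

A *structure* consists of the error densities and the law of $(m,y_0)$. A feature is *identified from $T$ observations* under given assumptions if it is the same for any two structures that satisfy the assumptions and have the same $p_T$.

## 3 Average State Dependence

### 3.1 Identification

Define the finite measures

$$\nu_x(B)=\mathbb E\big[W(x)\mathbf 1\{m(x)\in B\}\big],\qquad \nu_{x,z}(B)=\mathbb E\big[W(x)f_2(z-m(x))\mathbf 1\{m(z)\in B\}\big].$$

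From (3) and these definitions,

$$p_2(x,\cdot)=f_2*\nu_x,\qquad p_3(x,z,\cdot)=f_3*\nu_{x,z},\qquad \nu_{x,x}(dv)=f_2(x-v)\,\nu_x(dv). \tag{4}$$

**Theorem 3.1 (Identification)** *Under Assumptions E1 and E2, or under Assumptions E1 and E2′, three observations identify $f_2$, $f_3$, $\nu_x$, $\nu_{x,z}$ and $\theta(x)$ for all $x,z\in\mathbb R$. In particular, they identify $\mathbb E\,m_i'(y_{i,1})$. Moreover, for continuous $g$ with compact support and $\chi(v)=\int_0^v g(r)/f_2(x-r)\,dr$,*

$$\mathbb E\big[W(x)g(m(x))m'(x)\big]=\lim_{z\to x}\frac1{z-x}\left\{\int\chi(v)\,\nu_{x,z}(dv)-\int\chi(v)f_2(z-v)\,\nu_x(dv)\right\}. \tag{5}$$

The factor $1/f_2$ in $\chi$ is an inverse probability weight for staying, applied to the latent variable $m(x)$.

The error densities cannot be obtained from the usual argument for repeated measurements. When $y_2=y_1$, both $y_2$ and $y_3$ measure $m(y_1)$, but conditioning on the tie fixes the first measurement. We use the upper envelope $M(x)=\operatorname{ess\,sup}m(x)$ instead. Comparing (4) across values of $x$ determines $M$ up to an additive constant and $f_2(x-M(x))$ up to a constant factor. Stability makes $x-M(x)$ range over the real line, so this traces out $f_2$.

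The theorem also covers the partial linear model, in which $\gamma'x_{i,t}$ is added to (1) and the errors are independent of $(m_i,y_{i,0})$ and the covariates jointly. One conditions on the covariates, absorbs $\gamma'x_{i,2}$ in $m_i$, and absorbs $\gamma'(x_{i,t}-x_{i,2})$ in the error.

The next result shows that neither the third observation nor independence can be dispensed with.

**Proposition 3.2 (Sharpness)** *(i) Under E1 and E2, two observations do not identify $\mathbb E\,m_i'(y_{i,1})$, even if the errors are known to be standard normal.*

*(ii) If E1 is replaced by $\mathbb E[u_{i,t}\mid m_i,y_{i,0},\ldots,y_{i,t-1}]=0$, no finite $T$ identifies $\mathbb E\,m_i'(y_{i,1})$. This holds even when E2 is satisfied and each unit is a homogeneous Markov chain indexed by a scalar effect.*

### 3.2 Estimator and regularity conditions

With known normal errors, the deconvolution has a closed form. We normalize the variance to one.

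**Assumption W** *The errors are standard normal and satisfy E1. Assumption E2 holds with given constants $c_0>0$, $c_1$ and $L>0$. For a given $s>1$ and $\ell=\lceil s\rceil-1$, almost surely $|m_i^{(j)}|\le L$ for $1\le j\le\ell$ and $|m_i^{(\ell)}(x)-m_i^{(\ell)}(z)|\le L|x-z|^{s-\ell}$ for all $x,z$.*

Fix a nonzero weight function $\omega\in C^\infty(\mathbb R)$ with compact support. The target is

$$\theta_\omega=\mathbb E\big[\omega(y_{i,1})\,m_i'(y_{i,1})\big].$$

Let $K$ be an even $C^\infty$ function supported in $[-1,1]$, with $\int K=1$ and $\int t^jK(t)dt=0$ for $1\le j\le\lceil s\rceil$. Let $\kappa=2K-K*K$ be its twicing kernel, as in Newey, Hsieh and Robins (2004). Write $K_h(t)=K(t/h)/h$ and $\kappa_h(t)=\kappa(t/h)/h$. Define

$$\Psi_0(e)=\sqrt\pi\int_0^e\exp(t^2/4)\,dt,\qquad \Psi_1(e)=e\Psi_0(e)-\Psi_0'(e).$$

These are unbiased estimators, in the manner of Stefanski (1989), of the two functions of a normal mean that the inverse weighting requires. The estimator is

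$$\widehat\theta_\omega=\frac1N\sum_{i=1}^N\omega(y_{i,1})\Big[1-\big\{\kappa_h'(\Delta y_{i,2})\Psi_0(\Delta y_{i,3})+\kappa_h(\Delta y_{i,2})\Psi_1(\Delta y_{i,3})\big\}\mathbf 1\{|\Delta y_{i,3}|\le R\}\Big], \tag{6}$$

with $h=N^{-1/(4s+3)}$ and $R=4\sqrt{\log N}$. It is a sample average, and no individual effect is estimated.

### 3.3 Asymptotic properties

**Theorem 3.3 (Minimax rate)** *Let the suprema be over all structures satisfying Assumption W. Let the infimum be over all estimators based on $(y_{i,1},y_{i,2},y_{i,3})$, $i\le N$. For all large $N$,*

$$cN^{-\frac{2s}{4s+3}}\le\inf_{\widetilde\theta}\sup\big\{\mathbb E(\widetilde\theta-\theta_\omega)^2\big\}^{1/2}\le\sup\big\{\mathbb E(\widehat\theta_\omega-\theta_\omega)^2\big\}^{1/2}\le N^{-\frac{2s}{4s+3}}e^{C\sqrt{\log N}}.$$

Thus the rate is polynomial despite the normal deconvolution, but $\sqrt N$ is unattainable.

The exponent exceeds the usual value $(s-1)/(2s+1)$ for a derivative. Averaging over $y_{i,1}$ makes the bias quadratic in the rough part of $m_i$. The leading quadratic term is then a smooth weight times a total derivative, and an integration by parts gains one more power of $h$. The bias is therefore $O(h^{2s})$ instead of $O(h^{s-1})$. For $s=2$ the exponent is $4/11$ instead of $1/5$.

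## 4 Extensions

### 4.1 Higher moments and additivity

With identically distributed errors, each further observation yields a further moment of the partial effect.

**Theorem 4.1 (Moments)** *Suppose E1 and E2 hold, $f_t=f$ for all $t$, and $f$ is continuously differentiable with $f'\ne0$ almost everywhere. For every $k\ge1$, $k+2$ observations identify $\mathbb E[m_i'(y_{i,1})^k\mid y_{i,1}=x]$ for almost every $x$.*

**Corollary 4.2 (Additivity)** *Under the conditions of Theorem 4.1, $m_i=m+\mu_i$ almost surely for some nonrandom function $m$ if and only if $\operatorname{Var}[m_i'(y_{i,1})\mid y_{i,1}]=0$ almost surely. Four observations identify whether this holds.*

Within this class, no nonadditive structure can imitate the additive model over four periods.

### 4.2 The distribution of the regression functions

The full law of $m_i$ is not identified for any $T$, so the footnote in Lee (2005) is correct as stated. To see this, take smooth bumps $b_1,\ldots,b_T$ with disjoint compact supports and fix $y_0$ outside them. Let $m=\sum_j\xi_jb_j$, where $\xi$ is uniform on the sign vectors with product $+1$, or on those with product $-1$. The integrand in (3) involves at most $T-1$ signs, and any $T-1$ signs have the same law in both cases. Hence $p_T$ is the same.

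Finite-dimensional distributions can nevertheless be recovered if the effects are additive on a single interval, however short.

**Theorem 4.3 (Local additivity)** *Suppose E1 and E2 hold, $f_t=f$ for all $t$, and $f$ extends to a bounded holomorphic function on a strip around the real axis. Suppose $m_i'$ is nonrandom on a given nonempty open interval $J$. Then $2k+2$ observations identify the joint law of $(m_i(x_1),\ldots,m_i(x_k))$ for all $x_1,\ldots,x_k\in\mathbb R$. In particular, four observations identify $\mathbb E\,m_i(x)$ for every $x$.*

Normal, logistic and Student densities satisfy the analyticity condition.

## 5 Concluding Remarks

Under the conditions of Theorem 3.1, average state dependence requires neither additive effects nor a long panel. What it does require is a restriction on the errors beyond their conditional mean, as Proposition 3.2 shows.

Three questions are left open. Identification of unknown error densities uses the edge of the support of $m_i(x)$, and unbounded heterogeneity is covered only for normal errors. The rate in Theorem 3.3 assumes a known error law, and we claim no rate when that law is estimated. Finally, we do not know whether a fixed $T$ identifies $\mathbb E\,m_i(x)$ without a condition such as local additivity.

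## Appendix A: Mathematical Proofs

### A.1 Useful lemmas

**Lemma A.1** *Let $\nu$ be a finite signed measure on $\mathbb R^k$ with compact support. (i) If $f$ is a probability density and $f*\nu=0$, then $\nu=0$. (ii) If $k=1$, $\nu\ne0$, $g$ is integrable and $g*\nu=0$, then $g=0$ almost everywhere.*

**Lemma A.2** *Let $\nu$ and $\tilde\nu$ be nonzero finite positive measures on $\mathbb R$ with compact supports whose largest points are $M$ and $\tilde M$. The largest point of the support of $\nu*\tilde\nu$ is $M+\tilde M$. If $F,\tilde F$ are continuous and $I_\varepsilon=(M+\tilde M-\varepsilon,\infty)$, then*

$$\lim_{\varepsilon\downarrow0}\frac{\big((F\nu)*(\tilde F\tilde\nu)\big)(I_\varepsilon)}{(\nu*\tilde\nu)(I_\varepsilon)}=F(M)\tilde F(\tilde M).$$

**Lemma A.3** *Let $m$ satisfy the bounds in Assumption W, let $H\in C^\infty(\mathbb R^4)$ be supported in a fixed cube, and put $G(x,z)=H(x,m(x),z,m(z))$. For $0<h\le1$,*

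$$\left|\iint\kappa_h(z-x)G(x,z)\,dz\,dx-\int G(x,x)\,dx\right|\le Ch^{2s},$$

$$\left|-\iint\kappa_h'(z-x)G(x,z)\,dz\,dx-\int\partial_zG(x,x)\,dx\right|\le Ch^{2s}.$$

*The constant depends only on $K$, the cube, the constants in Assumption W, and bounds on finitely many derivatives of $H$.*

### A.2 Proofs of the lemmas

**Proof of Lemma A.1** The Fourier transform $\hat\nu$ is real analytic. In (i), $\hat f\ne0$ near the origin, so $\hat\nu$ vanishes there and hence everywhere. In (ii), the zeros of $\hat\nu$ are isolated, so the continuous function $\hat g$ vanishes everywhere. ∎

**Proof of Lemma A.2** The convolution has no mass above $M+\tilde M$. It gives $I_\varepsilon$ mass at least $\nu((M-\varepsilon/2,M])\,\tilde\nu((\tilde M-\varepsilon/2,\tilde M])>0$. The ratio is an average of $F(v)\tilde F(\tilde v)$ over pairs with $v\le M$, $\tilde v\le\tilde M$ and $v+\tilde v\in I_\varepsilon$. For such pairs $v>M-\varepsilon$ and $\tilde v>\tilde M-\varepsilon$, so the limit follows by continuity. ∎

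**Proof of Lemma A.3** Let $q=\lceil s\rceil+1$. Expand $H$ in a Fourier series in its last two arguments on a larger square, and multiply by a fixed smooth cutoff. This gives $H(x,v,z,w)=\sum_na_n(x,v)b_n(z,w)$, with supports in a fixed compact set and

$$\sum_n\|a_n\|_{C^q}\|b_n\|_{C^q}\le C\|H\|_{C^{2q+3}}.$$

It therefore suffices to treat $G(x,z)=A(x)B(z)$, where $A(x)=a(x,m(x))$, $B(z)=b(z,m(z))$ and $\|a\|_{C^q},\|b\|_{C^q}\le1$.

Let $Qg=g-K_h*g$. The operator $Q$ is symmetric, commutes with differentiation and annihilates polynomials of degree at most $\lceil s\rceil$. Also $\kappa_h*g=g-Q^2g$. The two errors are thus $-\int QA\,QB$ and $-\int QA\,(QB)'$.

We use the following fact. Suppose $g\in C^1$, and $g(x+t)$ is a polynomial in $t$ of degree at most $\lceil s\rceil$ plus a remainder $O(|t|^r)$, with $r>1$. Then

$$Qg(x)=O(h^r),\qquad (Qg)'(x)=O(h^{r-1}). \tag{a1}$$

Indeed, the remainder and its derivative vanish at $t=0$, so only its integrals against $K_h$ and $K_h'$ remain. In particular, $Qm=O(h^s)$ and $(Qm)'=O(h^{s-1})$.

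Next comes a pointwise form of the paralinearization of Bony (1981). Fix $x$ and write $m(x+t)=P(t)+\rho(t)$, where $P$ is the Taylor polynomial and $\rho(t)=O(|t|^s)$. Put $\alpha(x)=\partial_2a(x,m(x))$. By the mean value theorem, for $|t|\le1$,

$$A(x+t)=a(x+t,P(t))+\{\alpha(x)+O(|t|)\}\rho(t).$$

Hence

$$A(x+t)-\alpha(x)m(x+t)=a(x+t,P(t))-\alpha(x)P(t)+O(|t|^{s+1}).$$

The right side is a polynomial of degree at most $\lceil s\rceil$ plus $O(|t|^{s+1})$. The same holds for $B$, with $\beta(x)=\partial_2b(x,m(x))$. By (a1), uniformly in $x$,

$$QA=\alpha\,Qm+O(h^{s+1}),\qquad QB=\beta\,Qm+O(h^{s+1}),\qquad (QB)'=\beta\,(Qm)'+O(h^s).$$

The functions $QA$, $QB$, $\alpha$ and $\beta$ vanish outside a fixed compact set. Therefore $\int QA\,QB=O(h^{2s})$, and

$$\int QA\,(QB)'=\int\alpha\beta\,Qm\,(Qm)'+O(h^{2s})=-\frac12\int(\alpha\beta)'(Qm)^2+O(h^{2s})=O(h^{2s}).\qquad∎$$

### A.3 Identification

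**Proof of Theorem 3.1** Take two structures with the same $p_3$, and hence the same $p_2$. Mark the second with tildes.

[Step 1] Suppose E1 and E2 hold. All measures in (4) then have compact support. Compute $p_2(x,\cdot)*p_2(0,\cdot)$ using one structure for each factor, in both orders. This gives

$$f_2*\tilde f_2*(\nu_x*\tilde\nu_0-\tilde\nu_x*\nu_0)=0.$$

This device is the cross relation of blind channel identification (Xu, Liu, Tong and Kailath, 1995). Apply it also to $p_3(x,x,\cdot)*p_3(0,0,\cdot)$. By Lemma A.1(i),

$$\nu_x*\tilde\nu_0=\tilde\nu_x*\nu_0,\qquad \nu_{x,x}*\tilde\nu_{0,0}=\tilde\nu_{x,x}*\nu_{0,0}. \tag{a2}$$

Since $W(x)>0$, the largest point of the support of $\nu_x$ is $M(x)=\operatorname{ess\,sup}m(x)$. The first equation in (a2) and Lemma A.2 give $M(x)+\tilde M(0)=\tilde M(x)+M(0)$. So $M-\tilde M$ equals a constant $\delta$.

Evaluate both equations in (a2) on $(M(x)+\tilde M(0)-\varepsilon,\infty)$, divide the second by the first, and let $\varepsilon\downarrow0$. The last identity in (4) and Lemma A.2 yield

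$$f_2(x-M(x))\,\tilde f_2(-\tilde M(0))=\tilde f_2(x-M(x)+\delta)\,f_2(-M(0)).$$

By E2, $M$ is Lipschitz and $|M(x)|\le c_1|x|+c_0$ with $c_1<1$. Hence $x\mapsto x-M(x)$ maps $\mathbb R$ onto $\mathbb R$. It follows that $f_2$ is a constant multiple of $\tilde f_2(\cdot+\delta)$. Both are densities, so the multiple is one, and E1(iii) gives $\delta=0$.

Lemma A.1(i) now gives $\nu_x=\tilde\nu_x$, so that $\nu_{0,0}=\tilde\nu_{0,0}$. Then $(f_3-\tilde f_3)*\nu_{0,0}=0$, and Lemma A.1(ii) gives $f_3=\tilde f_3$. A last use of Lemma A.1(i) gives $\nu_{x,z}=\tilde\nu_{x,z}$.

[Step 2] Suppose instead that E1 and E2′ hold. Write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. Assume $\tilde\sigma<\sigma$, and put $\tau^2=\sigma^2-\tilde\sigma^2$. Normal characteristic functions have no zeros, so (4) gives $\tilde\nu_0=\phi_\tau*\nu_0$ and $\tilde\nu_{0,0}=\phi_\tau*\nu_{0,0}$. Comparing continuous densities,

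$$\phi_{\tilde\sigma}(v)\,(\phi_\tau*\nu_0)(v)=(\phi_\tau*\nu_{0,0})(v)\le\phi_\sigma(0)\,(\phi_\tau*\nu_0)(v)\quad\text{for all }v.$$

This fails at $v=0$. By symmetry $\sigma=\tilde\sigma$, and Fourier transformation of (4) identifies $\nu_x$ and $\nu_{x,z}$.

[Step 3] The expression in braces in (5) equals

$$\mathbb E\big[W(x)f_2(z-m(x))\{\chi(m(z))-\chi(m(x))\}\big].$$

The function $\chi$ is bounded and has a bounded continuous derivative. After division by $z-x$, the integrand is therefore dominated by $C\sup_y|m'(y)|$. It converges to

$$W(x)f_2(x-m(x))\chi'(m(x))m'(x)=W(x)g(m(x))m'(x).$$

This proves (5). Letting $0\le g\uparrow1$ identifies $\mathbb E[W(x)m'(x)]=p_1(x)\theta(x)$. ∎

**Proof of Proposition 3.2** (i) Let $\mu$ be uniform on $(-1,1)$. In the first structure $m\equiv\mu$, so the average partial effect is zero. Given $y_1=\mu+u_1=x$, the density of $\mu$ is $q_x(v)\propto\exp(xv-v^2/2)$ on $(-1,1)$. Call its mean $\bar v_x$.

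In the second structure, let $m(x)$ be the $U$-quantile of $q_x$, where $U$ is uniform on $(0,1)$ and independent of $\mu$. Implicit differentiation gives

$$m'(x)\,q_x(m(x))=\int_{-1}^{m(x)}(\bar v_x-v)q_x(v)\,dv=\int_{m(x)}^1(v-\bar v_x)q_x(v)\,dv>0.$$

Since $q_x$ is unimodal, it is at most $q_x(m(x))$ on one of the two ranges of integration. Hence $0<m'\le4$, and E2 holds.

The function $m$ increases from $-1$ to $1$, so we may set $y_0=m^{-1}(\mu)$. Then $y_1=\mu+u_1$ is independent of $U$, and given $y_1=x$ the variable $m(x)$ has density $q_x$. The two structures have the same $p_2$, but the second has a positive average partial effect.

(ii) Take smooth functions $b\ne0$ and $\psi$ with disjoint compact supports, such that $|b|\le1$ and

$$\int b\phi=\int zb(z)\phi(z)\,dz=\int\psi\phi=0,\qquad\int z\psi(z)\phi(z)\,dz=1.$$

For $|\tau|\le1/2$ and a small fixed $\varepsilon>0$, let $m_\tau=\varepsilon b'/(1+\tau b)$. Then

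$$z\mapsto\phi(z)\{1+\tau b(z)\}\{1+m_\tau(x)\psi(z)\}$$

is a positive transition density with mean $m_\tau(x)$. Start the chain outside the support of $b$. The density of the observations is

$$\{1+\tau b(x_T)\}\prod_{t=1}^T\phi(x_t)\prod_{t=1}^{T-1}\{1+\tau b(x_t)+\varepsilon b'(x_t)\psi(x_{t+1})\},$$

a polynomial in $\tau$ of degree at most $T$. The average partial effect given $\tau$ is

$$\int\phi\,(1+\tau b)\,m_\tau'=\varepsilon\int\phi\,b''-\varepsilon\tau\int\frac{\phi\,b'^2}{1+\tau b}.$$

This is not a polynomial, because $\int\phi\,b'^2b^{2j}>0$ for every $j$. By the Hahn–Banach theorem, some signed measure on $[-1/2,1/2]$ annihilates $1,\tau,\ldots,\tau^T$ but not this function. Its positive and negative parts, normalized, are two laws for $\tau_i$ with the same $p_T$ and different average partial effects. ∎

### A.4 Convergence rate

**Proof of Theorem 3.3** [Step 1: upper bound] For $u\sim\mathcal N(0,1)$, put $\chi_0(d)=\mathbb E\Psi_0(d+u)$. A normal integral and an integration by parts give

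$$\chi_0'(d)=\sqrt\pi\,\mathbb E e^{(d+u)^2/4}=1/\phi(d),\qquad \mathbb E\Psi_1(d+u)=d\,\chi_0(d).$$

Write $d(z)=m(z)-z$, so that $\Delta y_3=d(y_2)+u_3$. Given $(m,y_0)$, a summand of (6) without the indicator has mean

$$\int\omega W-\iint\kappa_h'(z-x)G_0(x,z)\,dz\,dx-\iint\kappa_h(z-x)G_1(x,z)\,dz\,dx,$$

where $G_j(x,z)=\omega(x)W(x)\phi(z-m(x))\,d(z)^j\chi_0(d(z))$.

Only a fixed bounded range of $(x,m(x),z,m(z))$ matters, and the derivatives of $W$ are bounded uniformly in $(m,y_0)$. After a smooth cutoff, Lemma A.3 applies with a uniform constant. Since $\phi'(-d)=d\phi(d)$ and $\phi\chi_0'=1$,

$$\partial_zG_0(x,x)-G_1(x,x)=\omega(x)W(x)\{m'(x)-1\}.$$

The untruncated summand therefore has mean $\theta_\omega+O(h^{2s})$.

On the relevant range $d(y_2)$ is bounded, so $\Delta y_3$ has conditional density at most $C\exp(-t^2/2+C|t|)$. Also $|\Psi_j(t)|\le C(1+t^2)\exp(t^2/4)$. Truncation thus changes the mean by at most $Ch^{-1}e^{-R^2/8}\le C/N$. The truncated summand has second moment at most

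$$Ch^{-3}\int_{-R}^R(1+t^2)^2e^{C|t|}\,dt\le Ch^{-3}e^{CR}.$$

The root mean square error is at most $C\{h^{2s}+N^{-1}+(Nh^3)^{-1/2}e^{CR}\}$. This gives the upper bound.

[Step 2: two structures] Keep $h=N^{-1/(4s+3)}$ and put $\varepsilon=\lambda h^{2s}$. The constants $a,\lambda\in(0,1)$ will be chosen small. Let

$$r(x)=\phi(x-a)/\phi(x),\qquad g_0(x)=r(x)\,x\,\omega(x),\qquad g_1(x)=-x\,\omega(x).$$

Take four independent variables: $D$ uniform on $\{0,1\}$, $\xi$ uniform on $\{-1,1\}$, $U$ uniform on $[0,2\pi]$, and $V$ with an even $C^\infty$ density supported in $[-1,1]$. The process $\zeta(x)=\sqrt2\cos(Vx/h+U)$ has the same law as $-\zeta$. Its covariance is $\gamma((z-x)/h)$, where $\gamma(t)=\mathbb E\cos(Vt)$ decreases rapidly and $\gamma(0)=1$. Define

$$m_\pm(x)=\pm\varepsilon\,x\,g_D(x)+\eta_\pm(x),\qquad \eta_\pm=\sqrt\varepsilon\,\{\xi(1\mp g_D)+\zeta(1\pm g_D)\}.$$

Let $p_\pm$ be the density of $y_1=aD+u_1$, $y_2=m_\pm(y_1)+u_2$ and $y_3=m_\pm(y_2)+u_3$.

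To place these laws in the model, take a smooth bump $b$ supported in $[-1,1]$ with $b(0)=1$. Set $y_0=N$ and use the regression function

$$\{1-b(x-N)\}\,m_\pm(x)+aD\,b(x-N).$$

Derivatives of order $j\le\ell+1$ of the first term are $O(\sqrt\lambda\,h^{s-j})$. Its Hölder norm is therefore $O(\sqrt\lambda)$, and that of the second term is $O(a)$. Assumption W holds for small $a$ and $\lambda$.

The modification affects the observations only if $y_1$ or $y_2$ exceeds $N-1$. It thus changes the law of the whole sample by $o(1)$ in total variation. For large $N$ it takes place outside the support of $\omega$, and the two values of the target are

$$\pm\frac\varepsilon2\int\omega\phi\,\{(xg_0)'+r\,(xg_1)'\}=\pm\frac\varepsilon2\int x^2\omega(x)^2r'(x)\phi(x)\,dx. \tag{a3}$$

The last integral is positive.

[Step 3: distance] Given $D$, each $\eta_\pm$ is symmetric, and

$$\mathbb E[\eta_+(x)\eta_+(z)-\eta_-(x)\eta_-(z)\mid D]=-2\varepsilon\{g_D(x)+g_D(z)\}\{1-\gamma((z-x)/h)\}. \tag{a4}$$

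In particular, the two variances agree. Put $\Phi=\phi(x)\phi(z)\phi(w)$. Then

$$p_\pm(x,z,w)=\Phi\;\mathbb E\Big[r(x)^D\exp\big\{z\,m_\pm(x)-\tfrac12m_\pm(x)^2+w\,m_\pm(z)-\tfrac12m_\pm(z)^2\big\}\Big].$$

For large $N$ we have $|m_\pm|\le C\sqrt\varepsilon\le1/2$. Expand the exponential to third order in $(m_\pm(x),m_\pm(z))$. The remainder is $O(\varepsilon^2e^{|z|+|w|})$. Given $D$, the third moments are $O(\varepsilon^2)$ by symmetry, and the second moments differ from those of $\eta_\pm$ by $O(\varepsilon^2)$. By (a4), the two conditional means of the exponential differ by

$$2\varepsilon\Big[zx\,g_D(x)+wz\,g_D(z)-zw\{g_D(x)+g_D(z)\}\{1-\gamma((z-x)/h)\}\Big]+O(\varepsilon^2e^{|z|+|w|}).$$

Multiply by $r(x)^D$ and average over $D$. The terms in $g_D(x)$ vanish because $g_0+rg_1=0$. What remains is

$$\frac{p_+-p_-}{\Phi}=\varepsilon\,wz^2\omega(z)\{r(z)-r(x)\}\,\gamma\Big(\frac{z-x}h\Big)+O\big(\varepsilon^2e^{|x|+|z|+|w|}\big).$$

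We have $p_-\ge c\,\Phi e^{-|z|-|w|}$ and $|r(z)-r(x)|\le|z-x|e^{|x|+|z|}$. Also $\int t^2\gamma(t/h)^2dt=Ch^3$, and $\varepsilon^2\le h^3$. Therefore

$$\int\frac{(p_+-p_-)^2}{p_-}\le C(\varepsilon^2h^3+\varepsilon^4)\le C\lambda^2/N.$$

The chi-square divergence between the $N$-fold products is at most $e^{C\lambda^2}-1$. For small $\lambda$ and large $N$, the two sample laws are thus within $1/2$ in total variation. By Le Cam's two-point argument, every estimator then misses the target by at least half the gap in (a3), with probability at least $1/4$, under one of the two structures. Since $\varepsilon=\lambda N^{-2s/(4s+3)}$, the lower bound follows. ∎

### A.5 Longer panels

**Proof of Theorem 4.1** Theorem 3.1 identifies $f$ and $\nu_x$. Fix $x$ and let $F(v)=f(x-v)$. For $0\le j\le k-1$, apply Lemma A.1(i) to $p_{j+3}(x,\ldots,x,z,\cdot)$, with $x$ repeated $j+1$ times. This identifies

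$$\mathbb E\big[W(x)F(m(x))^jf(z-m(x))\,\chi(m(z))\big]$$

for every continuous $\chi$. The same expression with $\chi(m(x))$ in place of $\chi(m(z))$ is known from $\nu_x$.

For continuous $g$, choose $\chi(v)=\binom{k-1}j\int_0^v\{-F(r)\}^{k-1-j}g(r)\,dr$, subtract the two expressions, and sum over $j$. This identifies

$$\mathbb E\Big[W(x)f(z-m(x))\int_{m(x)}^{m(z)}\{F(m(x))-F(r)\}^{k-1}g(r)\,dr\Big].$$

Divide by $(z-x)^k$ and let $z\to x$. By E2 and dominated convergence, the limit is

$$\frac1k\int f(x-v)f'(x-v)^{k-1}g(v)\,\lambda_x(dv),\qquad \lambda_x(B)=\mathbb E\big[W(x)m'(x)^k\mathbf 1\{m(x)\in B\}\big].$$

Since $g$ is arbitrary, $\lambda_x$ is identified outside $x-Z$, where $Z=\{f'=0\}$ is a Lebesgue null set.

It remains to treat $x-Z$. Near any point where $m'\ne1$, the map $x\mapsto x-m(x)$ is a diffeomorphism. Hence $\{x:x-m(x)\in Z,\ m'(x)\ne1\}$ is null for every realization of $m$. By Fubini's theorem, $\lambda_x$ and $\nu_x$ agree on $x-Z$ for almost every $x$. Thus $\lambda_x(\mathbb R)/p_1(x)$, the required moment, is identified for almost every $x$. ∎

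**Proof of Corollary 4.2** The conditional variance is identified by Theorem 4.1, and it is zero under additivity. Conversely, suppose it is zero. Since $W>0$, the variable $m_i'(x)$ is degenerate for almost every $x$. Choose a countable dense set of such $x$. By continuity, $m_i'$ almost surely equals a nonrandom function, and we may take $\mu_i=m_i(0)$. ∎

**Proof of Theorem 4.3** Theorem 3.1 identifies $f$ and $\theta$, and $m'=\theta$ on $J$. Take $z_0,\ldots,z_k\in J$. Applied to $p_{2k+2}(z_0,x_1,z_1,\ldots,x_k,z_k,\cdot)$, Lemma A.1(i) identifies

$$\mathbb E\Big[W(z_0)\,\chi(m(z_k))\prod_{j=1}^kf(x_j-m(z_{j-1}))\,f(z_j-m(x_j))\Big]$$

for every continuous $\chi$. Since $m(z_{j-1})=m(z_k)+\int_{z_k}^{z_{j-1}}\theta$, the product $\prod_jf(x_j-m(z_{j-1}))$ is a known positive continuous function of $m(z_k)$. Take $\chi$ to be its reciprocal. This identifies

$$\mathbb E\Big[f(z_0-m(y_0))\prod_{j=1}^kf(z_j-m(x_j))\Big]$$

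for $(z_0,\ldots,z_k)\in J^{k+1}$.

This function is holomorphic on a product of strips, so it is identified on $\mathbb R^{k+1}$. Integrating over $z_0$ gives the convolution of the product density $f^{\otimes k}$ with the law of $(m(x_1),\ldots,m(x_k))$. That law has compact support, and Lemma A.1(i) identifies it. ∎
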